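\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\definecolor{softgray}{gray}{0.95}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hz}{\widehat z}
\newcommand{\hx}{\widehat x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
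\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Relative-Error Privacy at Nearly the Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a histogram is released with relative error, a member of a group of size $n$ can be given privacy loss of order $1/n$. A survey must sample that group at a rate of the same order. We show that this agreement extends to every family of $[0,1]$-valued linear queries on $N$ record types, with answers offset by one. Let $p$ be a record- and data-dependent rate that satisfies a monotonicity, scaling, and floor condition. If sampling at rate $p$ has small relative error $r$, then a mechanism with error $O(r)$ gives each record R\'enyi divergence $\alpha p^2\polylog(NM/r)$ at all orders $\alpha\le1+1/(2p)$. Conversely, if a mechanism with error $r$ hides each record up to total variation $p$, then sampling at rate $(p/r)\polylog(NM/r)$ has error $O(r)$. In both directions, accuracy is obtained on datasets of size at most $M$ and is assumed up to a polynomially larger size.

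For covariance matrices and graph Laplacians we obtain every order. Given any $N$ possible vectors and any public positive definite shift, a $(1\pm r)$ spectral approximation can be released, with probability $1-\beta$, so that a record of leverage $\tau$ has pure privacy loss $r^{-2}\polylog(N/(r\beta))\log(1+\tau)$. There is no further dependence on dimension, dataset size, or conditioning. For $k$ overlapping groups, by contrast, the order has a sharp threshold at the size $n$ of a person's smallest group. An inverse-square budget with a polylogarithmic coefficient holds up to order $1+\gamma n$ for fixed $\gamma<1$, while for $\gamma>1$ some group systems force a coefficient $\Omega_\gamma(k^{1-1/\gamma})$. All our mechanisms are information-theoretic.
\end{abstract}

\section{The question, its natural scale, and the main results}

Suppose a curator must publish many statistics of one dataset, each to within a small percentage. Some people barely move any of these statistics, while others account for a large part of one. How much privacy can each of them be promised?

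Pujol and Desfontaines \cite{PD23} posed this question for disjoint counts. Fitzsimons \cite{Fit26a} answered it: the best nonincreasing zero-concentrated differential privacy (zCDP) budget for a group of size $n$ has order $n^{-2}$, which corresponds to privacy loss of order $1/n$. That solution uses one coordinate per group. It does not say what should replace $n$ when groups overlap, when they are found by clustering, or when the release is a regression or a graph and has no groups at all.

The histogram contains a clue. At fixed relative error, $1/n$ is also the order of the rate at which a survey must sample a group of size $n$. Sampling rates make sense for every workload, and the theory of coresets and sparsifiers has computed many of them. Our first theorem says that they govern privacy as well.

Section~\ref{sec:problem} has the formal definitions. In brief, a workload is a family of $[0,1]$-valued linear queries whose answers are offset by one, and error means the largest relative error over the workload. A \emph{profile} assigns a rate $p_u(x)$ to record type $u$ at dataset $x$. Rates stay above a floor, do not rise when all answers rise, and fall at most inversely with the answers. We write $D_\alpha(x,u)$ for the larger of the two order-$\alpha$ R\'enyi divergences between the outputs on $x$ and on $x$ with one record of type $u$ added.

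\begin{theorem}[Privacy rates and sampling rates]
\label{thm:summary}
There are universal constants $C,r_0>0$ with the following property. Fix a workload on $N\ge2$ types, an integer $M\ge2$, a profile $p$, and $0<r\le r_0$. Put $L=\log(NM/r)$ and $M^+=NM^2/r^2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose sampling at rates $p(x)$ has expected error at most $r$ on every dataset $x$ of size at most $M^+$. Then some mechanism outputs a synthetic dataset with expected error at most $Cr$ on every dataset of size at most $M$, and for all $x$ and $u$ it satisfies
\[
 D_\alpha(x,u)\le\alpha\,CL^{13}p_u(x)^2
 \qquad\text{for }1<\alpha\le1+\frac1{2p_u(x)}.
\]
\item Suppose some mechanism $\mech$ has expected error at most $r$ on every dataset of size at most $M^+$, and $\TV(\mech(x),\mech(x+e_u))\le p_u(x)$ for all $x$ and $u$. Then sampling at rates $\min\{1,CL^5p_u(x)/r\}$ has expected error at most $Cr$ on every dataset $x$ of size at most $M$.
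\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:mechanism} with $\kappa=1$. Part (ii) is proved in Section~\ref{sec:converse}.
\end{proof}

The sample itself cannot serve as the release. It exposes every record that it keeps, and its rates depend on the private data. We use sampling only as evidence that the workload can be checked by few tests.

\begin{center}
\fcolorbox{black}{softgray}{%
\begin{minipage}{0.91\textwidth}
\textbf{The idea behind the mechanism.}
Draw a whole sequence of corrections to a synthetic dataset at once, weighting it by how well its final state fits the data. Each record enters the weight through one term, scaled by its sampling rate, so the length of the sequence costs no privacy. If the final state fails a test, then one more correction gives a much heavier sequence. Failing sequences are therefore rarely drawn.
\end{minipage}}
\end{center}

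For sums of rank-one matrices, the classical sampling rate is the leverage score, which for a graph is effective resistance \cite{SS11}. Here we remove the limits on both the R\'enyi order and the dataset size.

\begin{theorem}[Pure privacy at the leverage score]
\label{thm:leverage}
Let $(a_u)_{u\in U}$ be $N\ge2$ nonzero vectors in $\R^d$, and let $X_0\succ0$ be public. Write
\[
 X(x)=X_0+\sum_ux_ua_ua_u^\top,
 \qquad
 \tau_u(x)=a_u^\top X(x)^{-1}a_u.
\]
For $r,\beta\in(0,1)$ there is a mechanism that, on every $x\in\mathbb Z_{\ge0}^U$, outputs weights $\hx\ge0$ satisfying
$(1-r)X(x)\preceq X(\hx)\preceq(1+r)X(x)$
with probability at least $1-\beta$. For a universal constant $C$ and all $x$ and $u$,
\[
 D_\infty(x,u)\le\frac{C}{r^2}\log^7\!\Bigl(\frac N{r\beta}\Bigr)\log\bigl(1+\tau_u(x)\bigr).
\]
\end{theorem}

With coordinate vectors and $X_0=cI$, the last factor is $\log\frac{n+c}{n-1+c}$, the adjacent gap in \cite{Fit26a}. For a graph on $d$ vertices, each edge loses at most $r^{-2}\polylog(d/(r\beta))$ times the effective resistance between its endpoints in the rest of the graph.

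The limit on the order cannot be removed for general workloads. For counts of overlapping groups we locate it sharply.

\begin{theorem}[The critical order is the group size]
\label{thm:threshold}
Let the workload count $k$ groups that cover $N\ge2$ types and may overlap. For an added record, let $n$ be the size of the smallest group containing it, as in Definition~\ref{def:profile}. Consider the requirement
\begin{equation}
 D_\alpha(x,u)\le\frac{\alpha V}{n^2}
 \qquad\text{for }1<\alpha\le1+\gamma n,\ |x|\le M,\text{ and all }u.
 \label{eq:threshold}
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\gamma<1$, then for every such workload, $M\ge2$, and $0<r<1$, some mechanism has expected error at most $r$ on datasets of size at most $M$ and satisfies \eqref{eq:threshold} with
\[
 V=O\!\left(\frac{\log^2(2k)\log^{13}(NM/r)}{(1-\gamma)^2r^4}\right).
\]
\item If $\gamma>1$ and $M\ge2k+1$, there are $k$ groups on $k+1$ types for which \eqref{eq:threshold} and expected error at most $1/8$ on datasets of size at most $M$ force
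\[
 V\ge\frac{\log2}{\gamma(1+\gamma)}\bigl(e^{-2}k^{1-1/\gamma}-1\bigr).
\]
\end{enumerate}
\end{theorem}

Sections~\ref{sec:leverage} and~\ref{sec:threshold} prove these two theorems.

\subsection{What is new and what is borrowed}

Table~\ref{tab:prior} lists the tools taken from earlier work. We know of no earlier two-sided comparison between data-dependent privacy and sampling for general workloads, and of no earlier guarantee of the kind in Theorem~\ref{thm:leverage}.

\begin{table}[t]
\centering
\footnotesize
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.16\textwidth}YY@{}}
\toprule
\textbf{Ingredient}&\textbf{Origin}&\textbf{Use in this paper}\\
\midrule
\textbf{Data-dependent budgets}
&Per-instance privacy \cite{Wang19}, count-dependent zCDP \cite{PD23,Fit26a}, and truncated CDP \cite{BDRS18}.
&A profile replaces the group count. We determine how far the order can go for overlapping groups.\\
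\addlinespace
\textbf{Sampling rates}
&Sensitivity sampling \cite{LS10} and effective-resistance sampling \cite{SS11}.
&Any accurate sampling profile is used as a black box.\\
\addlinespace
\textbf{Finite families of tests}
&Scale-sensitive shattering \cite{ABCH97}, completion of partial concepts \cite{AHHM21}, and chaining for private release \cite{BBNS19}.
&One shattering condition follows from either sampling or privacy, and it implies both.\\
\addlinespace
\textbf{Private correction}
&The exponential mechanism \cite{MT07}, posterior sampling \cite{WFS15}, and private multiplicative weights \cite{HR10}.
&We put one Gibbs law on correction sequences of all lengths and compare each sequence with its extensions.\\
\addlinespace
\textbf{Unknown rates}
&Repeated shrinking of a coarse estimate \cite{KLMMS14,KLSU19} and propose-test-release \cite{DL09}.
&A soft test bounds the divergence in terms of the true rate, even when the proposed rate is wrong.\\
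\addlinespace
\textbf{Pure privacy}
&Distance-penalized envelopes \cite{BCSZ18}, applied to multiplicative-weights transcripts in \cite{Fit26b}.
&We use a log-determinant distance and show that the envelope changes nothing at a stable sequence.\\
\bottomrule
\end{tabularx}
\caption{Earlier tools and the part that each one plays.}
\label{tab:prior}
\end{table}

The closest work on general workloads is PREM \cite{PREM25}, which answers finitely many queries with relative error and polylogarithmic additive error under approximate privacy. Fitzsimons \cite{Fit26b} and Zou \cite{Zou26} attain the optimal additive rate under pure privacy. Recent graph algorithms give additive spectral approximations \cite{FLPXZ26}, and relative cut approximations with nearly linear additive error \cite{Elias26,LM26}. All of these assign one budget to everybody. Several run in polynomial time, which we do not attempt.

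Leverage appears in the per-instance analysis of a single regression estimate \cite{Wang19}. For the whole matrix, the natural comparison is the Gaussian sketch of \cite{BBDS12}. A spectral approximation takes about $d/r^2$ rows, which gives KL divergence of order $d\tau^2/r^2$ at small leverage $\tau$. One R\'enyi divergence is infinite from order $1+1/\tau$ onward, by the unequal-variance calculation in \cite[Section~7]{Fit26a}. Theorem~\ref{thm:leverage} replaces the factor $d$ by powers of $\log N$ and $1/r$, and it holds at every order.

Importance sampling has also been studied as a way to amplify an existing guarantee. Data-dependent designs can fail to do so \cite{BDGMS22}, and the positive results of \cite{FMS23} let a record's rate depend only on that record. Our rates depend on the rest of the dataset, as a group size must.

\subsection{Scope}

The universe is finite, the logarithmic factors are large, and no running time is claimed. Theorem~\ref{thm:summary} loses a constant factor in accuracy and depends logarithmically on a size bound. Theorem~\ref{thm:leverage} has no size bound, but its accuracy holds with high probability rather than in expectation. As in \cite{Fit26a}, the formula for the budget is public, while its value depends on the data and is not released.

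\section{The formal problem and the anchor record}
\label{sec:problem}

Let $U$ be a set of $N\ge2$ record types. A dataset is a vector $x\in\mathbb Z_{\ge0}^U$ of multiplicities, with size $|x|=\sum_ux_u$. A single record of type $u$ is written $e_u$. A \emph{workload} is a nonempty countable family $\cQ$ of functions $q:U\to[0,1]$, and $q(x)=\sum_uq(u)x_u$. An uncountable family may be replaced by a dense subfamily. Logarithms are natural unless a base is shown.

Relative error needs some tolerance at answer zero \cite[Section~2]{Fit26a}. We provide it through an \emph{anchor}: a type $o$ with $q(o)=1$ for every $q$, of which every dataset contains at least one copy. In an application, one adjoins this type and inserts one fictitious record, which offsets each answer by one. Let $\cD_M$ be the set of such datasets of size at most $M$.

The \emph{error} of answers $(\widehat q)_{q\in\cQ}$ at $x$ is
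\[
 \sup_{q\in\cQ}\frac{|\widehat q-q(x)|}{q(x)}.
\]
A weighted dataset $\hx$ is scored through its answers $q(\hx)$. To \emph{sample at rates $w\in(0,1]^U$} is to keep each record of type $u$ independently with probability $w_u$ and give it weight $1/w_u$.

\begin{definition}[Shares and profiles]
\label{def:profile}
The \emph{share} of type $u$ at $x$ is
\[
 \sigma_u(x)=\sup_{q\in\cQ}\frac{q(u)}{q(x)}.
\]
For group counts, $n=1/\sigma_u(x)$ is the size of the smallest group containing the added record, with the fictitious anchor standing in for that record.

Given $M$, a \emph{profile} is a function with $\max\{\sigma_u(x),1/M\}\le p_u(x)\le1$ such that, for all datasets $x,y$ and all $t\ge1$,
\begin{equation}
 q(x)\le t\,q(y)\ \text{ for all }q
 \quad\Longrightarrow\quad
 p_u(y)\le t\,p_u(x)\ \text{ for all }u.
 \label{eq:profile}
\end{equation}
\end{definition}

The coreset literature calls the share a sensitivity \cite{LS10}. The case $t=1$ of \eqref{eq:profile} is the analogue of a nonincreasing budget. In particular, adding records never raises a rate. The basic example, for $K\ge1$, is
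\begin{equation}
 p_u(x)=\min\bigl\{1,\max\{K\sigma_u(x),1/M\}\bigr\}.
 \label{eq:basic-profile}
\end{equation}

\begin{lemma}[Higher rates do not hurt]
\label{lem:jensen}
Raising the sampling probabilities of any individual records cannot increase the expected error.
\end{lemma}

\begin{proof}
Generate the lower-rate sample by thinning and reweighting the higher-rate sample. Its conditional mean is the higher-rate sample. Error is convex in the sample, so Jensen's inequality applies.
\end{proof}

\section{From accurate sampling to finitely many tests}
\label{sec:tests}

Both directions of Theorem~\ref{thm:summary} pass through one combinatorial property. Let $\cG$ be a class of nonnegative functions on a subset $U'\subseteq U$.

\begin{definition}[Thin classes]
\label{def:thin}
A set $S\subseteq U'$ is \emph{$(t,s)$-shattered} if there are thresholds $\theta_u\in[0,t-s]$ such that, for every $T\subseteq S$, some $g\in\cG$ has $g(u)\ge\theta_u+s$ on $T$ and $g(u)\le\theta_u$ on $S\setminus T$. The class is \emph{$(\eta,m)$-thin} if
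\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item every $g\in\cG$ is bounded by $\eta^2$; and
\item for $\eta/m\le t\le\eta^2$ and $\eta t\le s\le t$, every $(t,s)$-shattered set has size at most $\eta^2t/s^2$.
\end{enumerate}
\end{definition}

For a dataset $y$ and positive numbers $(w_u)$, call $u$ \emph{light} if $w_u\le1/2$. On the light types define the normalized workload
\[
 \cG(y,w)=\{g_q:q\in\cQ\},
 \qquad
 g_q(u)=\frac{q(u)}{w_u\,q(y)}.
\]
In the proof of Theorem~\ref{thm:summary} we use the parameters
\begin{equation}
 r_0=2^{-18},\qquad
 \eta=\text{the power of two in }[128r,256r),\qquad
 m=NM,\qquad
 \beta=r/M^2.
 \label{eq:parameters}
\end{equation}
Thus $\eta<2^{-10}$.

\subsection{Accuracy forces thinness}

On a shattered set, small error on all queries implies small error in $\ell_1$.

\begin{lemma}[Separation]
\label{lem:separation}
Let $S$ be $(t,s)$-shattered by $\cG$. Suppose $\xi\in\R^S$ and $b,R\ge0$ satisfy
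\begin{equation}
 \Bigl|\sum_{u\in S}g(u)\xi_u\Bigr|
 \le R\Bigl(1+b\sum_{u\in S}g(u)\Bigr)
 \qquad\text{for every }g\in\cG.
 \label{eq:close}
\end{equation}
Then $s\|\xi\|_1\le2R(1+b|S|t)$.
\end{lemma}

\begin{proof}
Fix a sign and put $c_u=\pm\xi_u-Rb$, so that $\sum_ug(u)c_u\le R$ for all $g$. Choose $g$ to be high exactly where $c_u>0$. Then $g(u)c_u\ge\theta_uc_u+s\max\{c_u,0\}$. Adding the resulting inequalities for the two signs gives
\[
 s\sum_u\bigl(|\xi_u|-Rb\bigr)-2Rb\sum_u\theta_u\le2R.
\]
Now use $\theta_u\le t-s$.
\end{proof}

\begin{lemma}[Sampling implies thinness]
\label{lem:sampling-thin}
Under the hypothesis of Theorem~\ref{thm:summary}(i), the class $\cG(y,p(y))$ is $(\eta,m)$-thin for every $y\in\cD_{4M}$.
\end{lemma}

\begin{proof}
Put $w=p(y)$. Given a nonempty set $S$ of light types and $b\ge1$, add
\begin{equation}
 h_u=\lfloor b/w_u\rfloor
 \quad\text{records of each type }u\in S,
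 \qquad\text{so that}\quad b/2\le h_uw_u\le b.
 \label{eq:perturb}
\end{equation}
Our choices will have $b|S|\le NM/\eta^2$. Since $w_u\ge1/M$, the dataset $y+h$ has size at most $4M+NM^2/\eta^2\le M^+$.

Sample $y+h$ by keeping all of $y$ and using the rates $w$ on the added records. Let $R$ be the error. Because $w\ge p(y+h)$, Lemma~\ref{lem:jensen} gives $\E R\le r$. Let $\xi_u$ be the number of added type-$u$ records that are kept, minus its mean. Dividing the error inequality for $q$ by $q(y)$ gives \eqref{eq:close}.

The centered binomial $\xi_u$ has variance $v\ge b/4$ and fourth moment at most $3v^2+v\le7v^2$. H\"older's inequality therefore gives
\[
 \E|\xi_u|\ge\frac{v^{3/2}}{(\E\xi_u^4)^{1/2}}\ge\frac{\sqrt b}{6}.
\]

For (T1), take $S=\{u\}$ and $b=\eta^{-2}$. The expectation of \eqref{eq:close} gives $g(u)/(6\eta)\le r(1+g(u)/\eta^2)$. If $g(u)>\eta^2$, this implies $\eta<12r$, contrary to \eqref{eq:parameters}.

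For (T2), let $S$ be $(t,s)$-shattered and take $b=\max\{1,1/(|S|t)\}$. The expectation of the bound in Lemma~\ref{lem:separation} gives $s|S|\sqrt b/6\le4rb|S|t$. Hence $s\le24rt\sqrt b<\eta t\sqrt b$. Since $s\ge\eta t$, we must have $b>1$. Thus $b=1/(|S|t)$, and squaring gives $|S|\le\eta^2t/s^2$.
\end{proof}

\subsection{Thinness supplies the tests}

A partial labeling assigns $0$, $1$, or no label to each point. A family of them shatters a set if it realizes every $0$--$1$ pattern there. The next lemma and its proof are due to Alon, Hanneke, Holzman, and Moran \cite{AHHM21}.

\begin{lemma}[Completing partial labelings]
\label{lem:complete}
Suppose a family of partial labelings of $n$ points shatters no set of size above $\nu$. Then all its members can be completed using at most $(n+1)^{\nu\log_2(n+1)}$ total labelings.
\end{lemma}

\begin{proof}
Let $\mathrm{sh}(H)$ count the sets shattered by a family $H$. For a point $e$, let $H_0$ and $H_1$ be the subfamilies that label it $0$ and $1$. Sets shattered by either one omit $e$, and if both shatter $S$, then $H$ also shatters $S\cup\{e\}$. So $\mathrm{sh}(H)\ge\mathrm{sh}(H_0)+\mathrm{sh}(H_1)$.

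To complete a member, scan the points in a fixed order, starting with the whole family. At each point propose the label whose subfamily has the larger count, with ties going to $0$. If the member has the opposite label, write that label and pass to its subfamily. Otherwise write the proposal and keep the current family. Each disagreement at least halves the count, which starts at no more than $(n+1)^\nu$ and stays positive. The positions of these at most $\nu\log_2(n+1)$ disagreements determine the completion.
\end{proof}

\begin{proposition}[Tests that certify relative error]
\label{prop:tests}
Let $\eta=2^{-I}\le1/16$ for an integer $I$, and let $m\ge1$ and $\beta\in(0,1)$. Put $A=C_0L_0^5$, where $L_0=\log(Nm/(\eta\beta))$ and $C_0\ge2$ is a large universal constant. Every $(\eta,m)$-thin class $\cG$ on $U'$ has a finite list of \emph{tests} $\phi:U'\to[-1,1]$, with \emph{prices} $\pi(\phi)$ satisfying $\sum_\phi e^{-\pi(\phi)}\le\beta$, for which the following holds. If $z,\hz\ge0$ each have total mass at most $m$ and
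\begin{equation}
 A\bigl(\ip\phi{z-\hz}-\ip{\phi^2}{z+\hz}\bigr)\le\pi(\phi)
 \qquad\text{for every test }\phi,
 \label{eq:pass}
\end{equation}
then $|\ip g{z-\hz}|\le32\eta\ip gz+4\eta$ for every $g\in\cG$.
\end{proposition}

\begin{proof}
Let $t$ range over the powers of two in $[\eta/m,\eta^2]$. There are $J=O(L_0)$ of them. Cut $g$ into the slices $g_t=\min\{g,t\}-\min\{g,t/2\}$. By (T1),
\begin{equation}
 0\le g-\sum_tg_t\le\eta/m.
 \label{eq:remainder}
\end{equation}

Fix $t$ and a resolution $s\in\{t/2,t/4,\ldots,\eta t\}$. Consider the pairs $(u,\theta)$ with $\theta\in\{t/2,t/2+s,\ldots,t-s\}$. Let $g$ label such a pair $1$ if $g(u)\ge\theta+s$, and $0$ if $g(u)\le\theta$. A shattered set of pairs cannot repeat a type, since the lower threshold cannot receive $0$ while the higher receives $1$. By (T2), its size is at most
\[
 \nu_{t,s}=\eta^2t/s^2,
\]
and $\nu_{t,s}\ge1$. There are at most $N/\eta$ pairs, so Lemma~\ref{lem:complete} completes all these labelings using $\exp(O(L_0^2\nu_{t,s}))$ total ones.

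Let $f_{t,s}(u)$ be $s$ times the number of pairs $(u,\theta)$ labeled $1$ in the completion for $g$, and put $f_{t,t}=0$. At most one pair per type was unlabeled, so $|f_{t,s}-g_t|\le s$. Both functions vanish where $g\le t/2$. The increment $\Delta=f_{t,s}-f_{t,2s}$ therefore satisfies
\[
 |\Delta|\le3s\,\one\{g>t/2\}.
\]
As $g$ varies, $\Delta$ takes $\exp(O(L_0^2\nu_{t,s}))$ values. For each value include the two tests
\[
 \phi=\pm\lambda\Delta,
 \qquad
 \lambda=\frac{\eta t}{9Is^2},
 \qquad
 \pi(\phi)=C_1L_0^2\nu_{t,s}.
\]
They are bounded by one because $s\ge\eta t$. There are $IJ=O(L_0^2)$ pairs $(t,s)$, so a large universal $C_1$ gives $\sum_\phi e^{-\pi(\phi)}\le\beta$.

Now assume \eqref{eq:pass}. Using both signs,
\[
 |\ip\Delta{z-\hz}|
 \le\frac{\eta t}{I}\ip{\one\{g>t/2\}}{z+\hz}+\frac{9C_1L_0^2I\eta}{A}.
\]
Sum over the $I$ resolutions, and add the residual $|g_t-f_{t,\eta t}|\le\eta t\,\one\{g>t/2\}$. Then sum over $t$, using $\sum_tt\,\one\{g>t/2\}\le4g$. The remainder \eqref{eq:remainder} contributes at most $\eta$. For $C_0$ large enough that $A\ge9C_1L_0^2I^2J$, we obtain
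\[
 |\ip g{z-\hz}|\le8\eta\ip g{z+\hz}+2\eta.
\]
Substitute $\ip g\hz\le\ip gz+|\ip g{z-\hz}|$ and use $8\eta\le1/2$.
\end{proof}

\section{Feasibility via a Gibbs law on corrections}
\label{sec:mechanism}

Consider finite words built one letter at a time from the empty word. After each word $\omega$, finitely many letters $\ell$ are available. They and their prices $\pi(\ell)$ may depend on $\omega$, subject to $\sum_\ell e^{-\pi(\ell)}\le\beta$. Give a letter the weight $e^{-\pi(\ell)}/(2\beta)$, and let $\mu(\omega)$ be the product of the weights along $\omega$. Then $\sum_\omega\mu(\omega)\le2$. Any real function $F$ on words that is bounded below therefore defines a \emph{Gibbs law}
\[
 P_F(\omega)\propto\mu(\omega)e^{-F(\omega)}.
\]
Call $\omega$ \emph{stable for $F$} if $F(\omega)-F(\omega\ell)\le\pi(\ell)$ for every available letter $\ell$.

\begin{lemma}[A Gibbs word is stable]
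\label{lem:gibbs}
A word drawn from $P_F$ is stable for $F$ with probability at least $1-2\beta$.
\end{lemma}

\begin{proof}
An unstable word $\omega$ has an extension with $P_F(\omega)\le2\beta P_F(\omega\ell)$. Different words have different one-letter extensions, so the probabilities of these extensions sum to at most one.
\end{proof}

The letters will be tests, acting by multiplicative corrections. Fix a cap $m_0\ge1$, and take $A$ and the tests from Proposition~\ref{prop:tests} for an $(\eta,Nm_0)$-thin class $\cG$. For $z\ge0$ and $\hz\in[1/N,m_0]^{U'}$, define
\[
 \Psi(z,\hz)=A\sum_{u\in U'}\Bigl(\hz_u-\bigl(z_u+\tfrac1N\bigr)\log\hz_u\Bigr).
\]
Let $\hz^\phi$ be the vector $(\hz_ue^{\phi(u)})_u$, clipped coordinatewise to $[1/N,m_0]$.

\begin{lemma}[Stability gives accuracy]
\label{lem:stable}
Suppose $z_u+1/N\le m_0$ for all $u$, and $\Psi(z,\hz)-\Psi(z,\hz^\phi)\le\pi(\phi)$ for every test. Then
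\[
 |\ip g{z-\hz}|\le32\eta\ip gz+5\eta
 \qquad\text{for every }g\in\cG.
\]
\end{lemma}

\begin{proof}
Put $z'_u=z_u+1/N$. The function $\zeta\mapsto\zeta-z'_u\log\zeta$ decreases up to $z'_u$ and increases afterward. Since $z'_u\in[1/N,m_0]$, clipping cannot increase it. Using $e^\phi-1\le\phi+\phi^2$ for $|\phi|\le1$,
\[
 \Psi(z,\hz)-\Psi(z,\hz^\phi)
 \ge A\bigl(\ip\phi{z'-\hz}-\ip{\phi^2}\hz\bigr).
\]
So \eqref{eq:pass} holds for $z'$ and $\hz$. Apply Proposition~\ref{prop:tests}, and use $0\le\ip g{z'-z}\le\eta^2$ and $32\eta^3+\eta^2\le\eta$.
\end{proof}

For the rest of this section and the next, assume the hypothesis of Theorem~\ref{thm:summary}(i) and use \eqref{eq:parameters}. We first compute the rates from a public guess $y$.

\begin{proposition}[Release from a public guess]
\label{prop:guess}
There is $B=O(L^6)$, with $B\ge4\log(N/\beta)$, such that every $y\in\cD_{4M}$ has a discrete mechanism $\cA_y$ with the following properties.
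\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $x$ and $u$, it satisfies $D_\infty(x,u)\le Bp_u(y)$.
\item For $x\in\cD_M$, with probability at least $1-3\beta$, its answers satisfy $|\widehat q-q(x)|\le32\eta q(x)+5\eta q(y)$ for all $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $w=p(y)$ and $B=\max\{A\log(NM),4\log(N/\beta)\}$.

For each type that is not light, add Laplace noise of scale $1/(2\log(N/\beta))$ to $x_u$ and round to an integer $\hx_u$. The privacy loss is at most $2\log(N/\beta)\le Bw_u$. With probability at least $1-\beta$, all these counts are exact.

On the light types, Lemma~\ref{lem:sampling-thin} lets us use the tests for $\cG(y,w)$, with cap $m_0=M$. A word of tests determines a state $\hz(\omega)$ by applying its corrections in order to the all-ones vector. Put $z_u=w_ux_u$. Independently of the Laplace noise, draw $\omega$ from the Gibbs law of $F_x(\omega)=\Psi(z,\hz(\omega))$, and set $\hx_u=\hz_u(\omega)/w_u$. The answers are $\widehat q=q(\hx)$.

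Adding a light record of type $u$ changes $F_x(\omega)$ by $-Aw_u\log\hz_u(\omega)$. As $\omega$ varies, this change stays in an interval of length $Aw_u\log(NM)$. The change in the negative logarithm of the normalizer lies in the same interval, which proves (i).

For (ii), the word is stable with probability at least $1-2\beta$, and $z_u+1/N\le M$. When the other counts are exact, $\widehat q-q(x)=q(y)\ip{g_q}{\hz-z}$. Also $q(y)\ip{g_q}z\le q(x)$. Lemma~\ref{lem:stable} finishes the proof.
\end{proof}

The full mechanism improves its guess over logarithmically many rounds. Fix $\kappa\ge1$ and set
\[
 \Lambda=\kappa B,
 \qquad
 G_y(x)=\sup_{q\in\cQ}\frac{q(x)}{q(y)},
 \qquad
 \psi(G)=\frac1{1+e^{\Lambda(G-2)}}.
\]
Let $j_0=\lceil\log_2M\rceil$ and $\hx^{(j_0)}=e_o$. For $j=j_0,\ldots,0$, a round does the following.
\begin{enumerate}
\item Form the guess $y=2\hx^{(j)}+2^je_o$, which lies in $\cD_{4M}$.
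\item With probability $\psi(G_y(x))$, run $\cA_y(x)$. Otherwise stop.
\item In a fixed ordering of $\cD_M$, let $\hx^{(j-1)}$ be the first dataset with $|q(\hx^{(j-1)})-\widehat q|\le37\eta q(y)$ for all $q$. If there is none, stop.
\end{enumerate}
The output is $\hx^{(-1)}$, or $e_o$ if a round stopped.

\begin{theorem}[The mechanism and its budget]
\label{thm:mechanism}
Under the hypothesis of Theorem~\ref{thm:summary}(i), this mechanism has expected error $O(r)$ on $\cD_M$. For all $x$ and $u$, with $p=p_u(x)$ and $\sigma=\sigma_u(x)$,
\[
 D_\alpha(x,u)\le\alpha\,O(L^{13})(p+\kappa\sigma)^2
 \qquad\text{for }1<\alpha\le1+\frac{\kappa}{p+\kappa\sigma}.
\]
The implied constants are universal.
\end{theorem}

\begin{proof}[Proof of the error bound]
We maintain the invariant
\[
 |q(\hx^{(j)})-q(x)|\le\tfrac12\bigl(q(x)+2^j\bigr)
 \qquad\text{for all }q.
\]
It holds initially because $1\le q(x)\le M\le2^{j_0}$. When it holds, $q(x)\le q(y)\le3q(x)+2^{j+1}$. Step 2 then stops with probability at most $e^{-\Lambda}\le\beta$. Apart from a further probability $3\beta$, Proposition~\ref{prop:guess} makes $x$ itself eligible in Step 3. In that case
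\[
 |q(\hx^{(j-1)})-q(x)|\le74\eta\bigl(3q(x)+2^{j+1}\bigr).
\]
Since $74\eta\le1/8$, the invariant continues. At $j=0$, this bound and $q(x)\ge1$ give error at most $370\eta$. Every possible output has error at most $M$, so failures contribute at most $4\beta(j_0+1)M\le4r$ to the expectation.
\end{proof}

\section{Divergence when the guess is wrong}
\label{sec:privacy}

A guess that is too small by a factor $G$ can multiply the privacy loss by $G$. Step 2 accepts such a guess with probability exponentially small in $G$. The balance between these effects determines the largest order.

\begin{lemma}[One round]
\label{lem:gate}
Fix $x$, $u$, and an arbitrary guess $y\in\cD_{4M}$. Put $\varepsilon=Bp_u(x)+\Lambda\sigma_u(x)$. The outcome of Step 2 satisfies
\[
 D_\alpha(x,u)\le15\alpha\varepsilon^2
 \qquad\text{for }1<\alpha\le1+\Lambda/\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $P,Q$ be the two outcome laws in either order, and put $Z=\log(P/Q)$. Write $\sigma=\sigma_u(x)$, $G=G_y(x)$, and $\Gamma=\max\{G,2\}$. By the definition of the share, $G\le G_y(x+e_u)\le G+G\sigma$. Under either law, $\cA_y$ is therefore run with probability at most $\psi(G)\le e^{-\Lambda(\Gamma-2)}$.

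Suppose it is run. We have $|(\log\psi)'|\le\Lambda$, and \eqref{eq:profile} gives $p_u(y)\le\Gamma p_u(x)$. Hence $|Z|\le\Lambda G\sigma+Bp_u(y)\le\Gamma\varepsilon$. Suppose instead that the round stops. Since $(\log(1-\psi))'=\Lambda\psi$, the function $\psi$ is decreasing, and $\Lambda\ge2$,
\[
 |Z|\le\Lambda\psi(G)G\sigma\le\Lambda\sigma\,\Gamma e^{-\Lambda(\Gamma-2)}\le2\varepsilon.
\]
Thus every nondecreasing $f\ge0$ satisfies, under either law,
\begin{equation}
 \E f(|Z|)\le f(2\varepsilon)+e^{-\Lambda(\Gamma-2)}f(\Gamma\varepsilon).
 \label{eq:two-level}
\end{equation}

Put $\lambda=\alpha-1$. If $1/2\le\lambda\varepsilon\le\Lambda$, then \eqref{eq:two-level} gives $\E_Pe^{\lambda Z}\le2e^{2\lambda\varepsilon}$. Therefore
\[
 D_\alpha(P\|Q)\le2\varepsilon+\frac{\log2}\lambda\le4\varepsilon\le8\alpha\varepsilon^2.
\]
If $\lambda\varepsilon\le1/2$, use the second-order Taylor bound
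\[
 e^{\lambda Z}-1+\lambda(e^{-Z}-1)\le\frac{\lambda\alpha}2Z^2\bigl(e^{\lambda Z}+e^{-Z}\bigr).
\]
Taking expectations under $P$, where $\E_Pe^{-Z}=1$, gives
\[
 D_\alpha(P\|Q)\le\frac\alpha2\bigl(\E_PZ^2e^{\lambda|Z|}+\E_QZ^2\bigr).
\]
The function $\Gamma^2e^{\Gamma/2-\Lambda(\Gamma-2)}$ decreases for $\Gamma\ge2$. So \eqref{eq:two-level} bounds the two expectations by $8e\varepsilon^2$ and $8\varepsilon^2$. Finally, $4e+4<15$.
\end{proof}

\begin{proof}[Proof of the divergence bound in Theorem~\ref{thm:mechanism}]
Only Step 2 reads the data, and Lemma~\ref{lem:gate} holds after every history. Conditioning on the rounds in turn multiplies the bounds on $\E_Pe^{\lambda Z}$, so the divergence bounds add. There are $O(L)$ rounds, and $\varepsilon=B(p+\kappa\sigma)$ with $B=O(L^6)$.
\end{proof}

\subsection{Reading the bound}

Apply the standard conversion from R\'enyi privacy \cite{Mir17} at the largest order in Theorem~\ref{thm:summary}(i). For every $\delta\in(0,1)$, the outputs on $x$ and $x+e_u$ are $(\varepsilon,\delta)$-indistinguishable with
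\[
 \varepsilon=O\bigl(L^{13}+\log(1/\delta)\bigr)\,p_u(x).
\]
For finite workloads, the required sampling guarantee is the usual Chernoff bound.

\begin{lemma}[Finite workloads]
\label{lem:finite}
If $|\cQ|=k$ and $0<r<1$, then sampling with the profile \eqref{eq:basic-profile} and $K=4\log(2k)/r^2$ has expected error at most $r$ on every dataset.
\end{lemma}

\begin{proof}
Divide a sampled answer by $q(x)$. The result has mean one, and each record whose rate is below one contributes at most $1/K$. Its deviation $Z_q$ thus satisfies $\log\E e^{\lambda Z_q}\le\lambda^2/K$ for $|\lambda|\le K$. Hence $\E\max_q|Z_q|\le\log(2k)/\lambda+\lambda/K$ for $0<\lambda\le K$. Take $\lambda=rK/2$.
\end{proof}

This also covers groups that are defined by the data. Let the types other than the anchor be points of a metric space of diameter at most one. For each set $T$ of $c$ centers, let $q_T(u)$ be the distance from $u$ to $T$, so that $\log k\le c\log N$. If $n$ records lie within distance $\varrho$ of $u$, the triangle inequality gives $q_T(u)\le\varrho+q_T(x)/n$. Therefore
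\[
 \sigma_u(x)\le\frac1n+\frac{\varrho}{\min_Tq_T(x)}.
\]
The release preserves every $c$-median cost and protects members of large, tight clusters more strongly, although no cluster is named in advance.

\section{A mechanism-independent converse: privacy, then sampling}
\label{sec:converse}

We keep the parameters \eqref{eq:parameters}. The first step is Assouad's testing argument \cite{Yu97}, applied on a shattered set.

\begin{lemma}[Privacy implies thinness]
\label{lem:privacy-thin}
Under the hypothesis of Theorem~\ref{thm:summary}(ii), the class $\cG(y,p(y)/\eta)$ is $(\eta,m)$-thin for every $y\in\cD_M$.
\end{lemma}

\begin{proof}
Put $w=p(y)/\eta$ and $b=1/(2\eta)$. For a set $S$ of light types, define $h_u$ by \eqref{eq:perturb}. For $T\subseteq S$, put $y_T=y+\sum_{u\in T}h_ue_u$. These datasets have size at most $M+NM\le M^+$.

Choose $T$ uniformly, run the mechanism on $y_T$, and let $R$ be its error. Thus $\E R\le r$. Let $\widehat T$ minimize $\sup_q|\widehat q-q(y_{\widehat T})|/q(y_S)$. The true set achieves a value at most $R$, so $|q(y_T)-q(y_{\widehat T})|\le2Rq(y_S)$ for all $q$. Consequently \eqref{eq:close} holds with $2R$ in place of $R$ and
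\[
 \xi_u=h_uw_u\bigl(\one\{u\in T\}-\one\{u\in\widehat T\}\bigr).
\]
Switching the membership of $u$ changes $h_u$ records, along a path of datasets that contain $y$. It changes the output law by at most $h_up_u(y)\le\eta b=1/2$ in total variation. So $\widehat T$ misclassifies $u$ with probability at least $1/4$, and $\E|\xi_u|\ge b/8$.

For (T1), take $S=\{u\}$. Then $bg(u)/8\le2r(1+bg(u))$, so $bg(u)\le32r$. This gives $g(u)\le64r\eta\le\eta^2$.

For (T2), Lemma~\ref{lem:separation} gives $s|S|b/8\le4r(1+b|S|t)$. Since $s\ge\eta t\ge128rt$, the last term is at most half of the left side. Hence
\[
 |S|\le\frac{64r}{sb}=\frac{128r\eta}s\le\frac{\eta^2}s\le\frac{\eta^2t}{s^2}.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}(ii)]
Fix $x\in\cD_M$, put $w=p(x)/\eta$, and take the tests of Proposition~\ref{prop:tests} for $\cG(x,w)$. Let $\hx$ be a sample at rates $\min\{1,Aw_u\}$. Types that are not light are kept exactly. On the light types, put $z_u=w_ux_u$ and $\hz_u=w_u\hx_u$. Both vectors have mass at most $M$.

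If $Aw_u\ge1$, then $\hz_u=z_u$. Otherwise $A\hz_u$ is binomial with mean $Az_u$, so
\[
 \E e^{-\phi(u)A\hz_u}\le\exp\bigl(Az_u(-\phi(u)+\phi(u)^2)\bigr).
\]
By independence, the exponential of the left side of \eqref{eq:pass} has mean at most one. Markov's inequality and a union bound show that all tests pass with probability at least $1-\beta$. Since $\ip{g_q}z\le1$, the error is then at most $36\eta$.

All rates are at least $1/M$, so the error never exceeds $M$. Its expectation is at most $36\eta+\beta M=O(r)$. Finally, $A/\eta=O(L^5/r)$, and Lemma~\ref{lem:jensen} allows the rates to be raised to those in the statement.
\end{proof}

\section{Every order for covariance matrices and graphs}
\label{sec:leverage}

This section proves Theorem~\ref{thm:leverage}. The matrix $X_0$ takes the place of the anchor, and the proof allows real datasets $x\in\R_{\ge0}^U$. There are no rounds: the guess is part of the state, and the word corrects it along with the synthetic data.

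Let $\eta$ be the power of two in $(r/256,r/128]$, and set
\[
 K=\frac{25\log_2(2N+1)}{\eta^2},
 \qquad
 m_0=5K.
\]
The next lemma uses a standard covering argument for linear classes \cite{Zhang02}.

\begin{lemma}[Quadratic forms are thin]
\label{lem:quadratic}
For any unit vectors $(v_u)_{u\in U}$, the class of functions $g_v(u)=\ip v{v_u}^2/K$ with $\|v\|=1$ is $(\eta,m)$-thin for every $m$.
\end{lemma}

\begin{proof}
Condition (T1) holds because $1/K\le\eta^2$. For (T2), put $\delta=s\sqrt K/(5\sqrt t)$. Approximate a unit vector $v$ greedily, starting from $\widetilde v=0$. While some $u$ has $|\ip{v-\widetilde v}{v_u}|>\delta$, add $\pm\delta v_u$ with the sign of that inner product. Each step lowers $\|v-\widetilde v\|^2$ by more than $\delta^2$, so there are at most $(2N+1)^{1/\delta^2}$ possible results.

Vectors that realize two different patterns on a $(t,s)$-shattered set $S$ have inner products with some $v_u$ that differ by at least
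\[
 \sqrt K\bigl(\sqrt{\theta_u+s}-\sqrt{\theta_u}\bigr)\ge\frac{s\sqrt K}{2\sqrt t}>2\delta.
\]
They therefore give different results. Thus $|S|\le\delta^{-2}\log_2(2N+1)=\eta^2t/s^2$.
\end{proof}

\subsection{A potential that learns its own rates}

A state is a pair $(W,\hz)$, with $W\succ0$ and $\hz\in[1/N,m_0]^U$. The matrix $W$ is a guess for $X(x)^{-1}$. The empty word has $W=I$ and $\hz=\one$. A state determines
\[
 w_u=Ka_u^\top Wa_u,
 \qquad
 v_u=\frac{W^{1/2}a_u}{\|W^{1/2}a_u\|},
 \qquad
 \hx_u=\frac{\hz_u}{w_u},
 \qquad
 \widehat Y=W^{1/2}X(\hx)W^{1/2}.
\]
Three kinds of letters are available. None of them depends on $x$.
\begin{enumerate}
\item \emph{Correct.} Replace $\hz$ by $\hz^\phi$. The tests and their prices come from Proposition~\ref{prop:tests}, applied to the class in Lemma~\ref{lem:quadratic} with parameters $\eta$, $Nm_0$, and $\beta/4$.
\item \emph{Shrink.} For some $u$, replace $W$ by $W^{1/2}(I-\frac12v_uv_u^\top)W^{1/2}$.
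\item \emph{Expand.} Replace $W$ by $W^{1/2}(I+v_*v_*^\top)W^{1/2}$, where $v_*$ is a fixed choice of unit eigenvector for the least eigenvalue of $\widehat Y$.
\end{enumerate}
The $N+1$ letters of the last two kinds leave $\hz$ unchanged and have price $\log(4(N+1)/\beta)$. Thus $\sum_\ell e^{-\pi(\ell)}\le\beta/2$. With $A$ from Proposition~\ref{prop:tests}, put
\[
 \Lambda=\max\Bigl\{2AK\log(Nm_0),\,4\log\frac{4(N+1)}\beta\Bigr\}
 =O\Bigl(r^{-2}\log^7\frac N{r\beta}\Bigr).
\]
For a word $\omega$ with state $(W,\hz)$, write $z_u=w_ux_u$ and $Y=W^{1/2}X(x)W^{1/2}$, and define
\[
 F(x,\omega)=\Psi(z,\hz)+\Lambda(\tr Y-\log\det Y).
\]
The first summand depends on $x$ and $W$ only through
\begin{equation}
 \sum_uc_ux_u\,a_u^\top Wa_u,
 \qquad\text{where }c_u=-AK\log\hz_u\text{ and }|c_u|\le\Lambda/2.
 \label{eq:coupling}
\end{equation}
This term has absolute value at most $(\Lambda/2)\tr Y$, and the rest of $\Psi$ is bounded. Since $\frac12\tr Y-\log\det Y$ is bounded below, so is $F$, uniformly in $x$ and $\omega$.

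\begin{lemma}[Stable words are accurate and insensitive]
\label{lem:matrix-stable}
Let $x\in\R_{\ge0}^U$, and suppose $\omega$ is stable for $F(x,\cdot)$. Then
\[
 (1-r)X(x)\preceq X(\hx)\preceq(1+r)X(x)
 \qquad\text{and}\qquad
 \Bigl|\frac{\partial F}{\partial x_u}(x,\omega)\Bigr|\le7\Lambda\tau_u(x)
 \quad\text{for all }u.
\]
\end{lemma}

\begin{proof}
Consider replacing $W$ by $W^{1/2}(I+cvv^\top)W^{1/2}$ for a unit vector $v$, and put $y=v^\top Yv$. Since $\sum_ux_u\ip v{W^{1/2}a_u}^2\le y$, the term \eqref{eq:coupling} changes by at most $\Lambda|c|y/2$. So $F$ falls by at least
\[
 \Lambda\bigl(\log(1+c)-cy-|c|y/2\bigr).
\]
This exceeds $\Lambda/4$ if $c=-1/2$ and $y\ge4$, or if $c=1$ and $y\le1/4$. The shrink and expand letters have price at most $\Lambda/4$. Stability therefore gives
\begin{equation}
 v_u^\top Yv_u\le4\quad\text{for all }u,
 \qquad
 v_*^\top Yv_*\ge\tfrac14.
 \label{eq:balanced}
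\end{equation}

By Cauchy--Schwarz, $v_u^\top Y^{-1}v_u\ge1/4$. Since $\tau_u(x)=(a_u^\top Wa_u)\,v_u^\top Y^{-1}v_u$, we have $a_u^\top Wa_u\le4\tau_u(x)$. The derivative bound follows from
\[
 \frac{\partial F}{\partial x_u}=(c_u+\Lambda)\,a_u^\top Wa_u-\Lambda\tau_u(x).
\]

Next, $x_ua_u^\top Wa_u\le v_u^\top Yv_u\le4$, so $z_u+1/N\le m_0$ and Lemma~\ref{lem:stable} applies. For a unit vector $v$, we have $\ip{g_v}{\hz-z}=v^\top(\widehat Y-Y)v$ and $\ip{g_v}z\le v^\top Yv$. Hence
\begin{equation}
 |v^\top(\widehat Y-Y)v|\le32\eta\,v^\top Yv+5\eta.
 \label{eq:matrix-error}
\end{equation}
Apply this at $v$ and at $v_*$, using $\eta\le1/128$ and \eqref{eq:balanced}:
\[
 \tfrac54v^\top Yv+5\eta\ge v^\top\widehat Yv\ge v_*^\top\widehat Yv_*\ge\tfrac3{16}-5\eta.
\]
Thus $v^\top Yv\ge1/12$ for every unit vector $v$. The right side of \eqref{eq:matrix-error} is then at most $92\eta\,v^\top Yv\le r\,v^\top Yv$. Conjugating by $W^{-1/2}$ proves the claim.
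\end{proof}

\subsection{From stable words to all words}

Pure privacy requires a sensitivity bound at every word, whereas Lemma~\ref{lem:matrix-stable} gives one only at stable words. An envelope closes the gap. Put $\Phi(x)=\log\det X(x)$, so that $\partial\Phi/\partial x_u=\tau_u(x)$. With $\vee$ denoting the coordinatewise maximum, define
\[
 \rho(x,x')=2\Phi(x\vee x')-\Phi(x)-\Phi(x'),
 \qquad
 \widetilde F(x,\omega)=\min_{x'\in\R_{\ge0}^U}\bigl\{F(x',\omega)+8\Lambda\rho(x,x')\bigr\}.
\]
We have $\rho(x,x')\ge\Phi(x\vee x')-\Phi(x)\ge0$. This lower bound tends to infinity with $|x'|$ because every $a_u$ is nonzero. So the minimum is attained, and $\widetilde F$ is bounded below.

\begin{proof}[Proof of Theorem~\ref{thm:leverage}]
The mechanism draws $\omega$ from the Gibbs law of $\widetilde F(x,\cdot)$, formed with $\beta/2$ in place of $\beta$. It outputs the vector $\hx$ of that word.

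For privacy, put $\Delta=\Phi(x+e_u)-\Phi(x)=\log(1+\tau_u(x))$. For any $x'$, there is $\theta\in[0,1]$ with $(x+e_u)\vee x'=(x\vee x')+\theta e_u$. Replacing $x$ by $x+e_u$ thus raises $\Phi(x\vee x')$ by $\log(1+\theta\tau_u(x\vee x'))$. This lies in $[0,\Delta]$, because adding records cannot raise leverage. Hence $\rho(x,x')$ changes by at most $\Delta$, and $\widetilde F(x,\omega)$ changes by at most $8\Lambda\Delta$ for every $\omega$. After normalization, $D_\infty(x,u)\le16\Lambda\Delta$.

For accuracy, Lemma~\ref{lem:gibbs} makes $\omega$ stable for $\widetilde F(x,\cdot)$ with probability at least $1-\beta$. Fix such a word, and let $x'$ attain its minimum. Using the same $x'$ as a candidate at $\omega\ell$ gives
\[
 F(x',\omega)-F(x',\omega\ell)
 \le\widetilde F(x,\omega)-\widetilde F(x,\omega\ell)\le\pi(\ell).
\]
So $\omega$ is stable for $F(x',\cdot)$.

We claim that $x'=x$. If $x'_u<x_u$ for some $u$, then raising $x'_u$ slightly leaves $x\vee x'$ fixed and lowers $\rho$ at rate $\tau_u(x')$. Otherwise $x'\ge x$, and $\rho=\Phi(x')-\Phi(x)$. Lowering a coordinate with $x'_u>x_u$ then lowers $\rho$ at rate $\tau_u(x')$. In either case the penalty falls at rate $8\Lambda\tau_u(x')>0$. By Lemma~\ref{lem:matrix-stable}, $F$ rises at rate at most $7\Lambda\tau_u(x')$, which contradicts minimality. Therefore $x'=x$, and the same lemma gives the spectral approximation.
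\end{proof}

The leverage is the right scale for each record separately. Let $r,\beta\le1/4$ and $\tau=\tau_u(x)\le1$. Consider any mechanism with the same accuracy whose pure budget $\varepsilon_u$ does not rise when records are added. Adding $j=\lceil3r/\tau\rceil\le2/\tau$ records of type $u$ multiplies the quadratic form at $X(x)^{-1}a_u$ by $1+j\tau>(1+r)/(1-r)$. The two sets of accurate outputs are then disjoint, so $e^{j\varepsilon_u(x)}\ge3$. Hence $\varepsilon_u(x)\ge\tau/2$. This is the two-count argument of \cite{Fit26a} in matrix form.

\section{Why overlapping groups stop at order \texorpdfstring{$n$}{n}}
\label{sec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Apply Lemma~\ref{lem:finite} and Theorem~\ref{thm:mechanism} with a sufficiently small constant multiple of $r$. Thus $K=O(\log(2k)/r^2)$. Take $\kappa=K/(1-\gamma)$. For $x\in\cD_M$ we have $\sigma=1/n\ge1/M$, and hence $p\le K/n$. Therefore
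\[
 p+\kappa\sigma\le\frac{(2-\gamma)\kappa}{n},
 \qquad
 \frac\kappa{p+\kappa\sigma}\ge\frac n{2-\gamma}\ge\gamma n.
\]
Substitution in Theorem~\ref{thm:mechanism} gives the stated coefficient.
\end{proof}

The lower bound is a packing argument \cite{HT10} along an indirect path. Records that belong to every group make all groups large at once. After enough of them have been added, the other records are cheap to change.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $U=\{o,1,\ldots,k\}$, with groups $\{o,i\}$. For $T\subseteq\{1,\ldots,k\}$, put $x_T=e_o+\sum_{i\in T}e_i$. Let $E_T$ be the event that the answers above $4/3$ are exactly those indexed by $T$. These events are disjoint. On input $x_T$, error below $1/3$ implies $E_T$, so Markov's inequality gives it probability at least $1/2$.

Put $H=(1+\gamma)V$. On an edge with group size $n$, requirement \eqref{eq:threshold} bounds both divergences of order $\alpha=1+\gamma n$ by $H/n$. H\"older's inequality gives
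\[
 P(E)\le\bigl(e^{D_\alpha(P\|Q)}Q(E)\bigr)^{(\alpha-1)/\alpha}
\]
for all laws $P,Q$ and events $E$. Write $f(x)=\gamma H-\log\Pr[\mech(x)\in E_T]$. It follows that crossing the edge in either direction multiplies $f$ by at most $1+1/(\gamma n)$.

Starting from $x_T$, add $k$ records of type $o$. The $j$th addition has $n\ge j$. Then delete the records in $T$, each of which has $n=k+1$. The path stays in $\cD_M$ and ends at $x^*=(k+1)e_o$, whatever $T$ was. Along it, $\sum1/n\le2+\log k$. Hence
\[
 f(x^*)\le(\gamma H+\log2)(e^2k)^{1/\gamma}.
\]
For some $T$, the event $E_T$ has probability at most $2^{-k}$ at $x^*$, and then $f(x^*)\ge k\log2$. Rearranging gives $\gamma H\ge(e^{-2}k^{1-1/\gamma}-1)\log2$.
\end{proof}

The unequal-variance Gaussian in \cite[Section~7]{Fit26a} also fails at an order proportional to $n$. For disjoint groups, a change of coordinates repairs that failure. For the groups above, no mechanism can extend a polylogarithmic coefficient to all orders.

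\section{The remaining questions}

\paragraph{The power of $r$ in the converse is needed.}
For a single count $n$, the mechanism of \cite{Fit26a} has total variation $O(1/(rn))$ between neighbors, by Pinsker's inequality. Sampling at a rate $w\le1/2$ has expected error of order $\min\{1,(nw)^{-1/2}\}$, so for large $n$ it needs $w$ of order $1/(r^2n)$. The ratio is the factor $1/r$ in Theorem~\ref{thm:summary}(ii).

\paragraph{Some dependence on the universe is needed.}
In Theorem~\ref{thm:leverage}, take $N$ coordinate vectors, $X_0=I$, and $r<1/3$. The $N$ one-record datasets have disjoint sets of accurate outputs, and each is adjacent to the empty dataset with leverage one. Some record must therefore have pure loss at least $\log((1-\beta)N)$. We do not know the best power of $\log N$.

\paragraph{The workloads that allow every order are not classified.}
Quadratic forms allow every order with polylogarithmic overhead, and the groups in Section~\ref{sec:threshold} do not. Our proof for quadratic forms uses the fact that leverage is the gradient of one function, the log-determinant. We do not know whether the existence of such a potential is the general criterion.

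\paragraph{The size bound and the running time remain open.}
The dependence on $M$ in Theorem~\ref{thm:summary} may be removable, as it is for quadratic forms. Our Gibbs laws range over infinitely many words. The efficient methods of \cite{Zou26,LM26} are natural starting points for an algorithmic version.

\section{Conclusion}

For nonnegative linear workloads on a finite universe, the quantity that replaces the reciprocal of the group size is the sampling rate. Among profiles and for datasets of bounded size, accurate sampling yields privacy at nearly the same rate, and privacy yields accurate sampling. The losses are logarithmic factors, a constant in the error, and one necessary factor $1/r$ in the second direction.

The workload decides how many R\'enyi orders this guarantee can cover. Overlapping groups have a worst-case threshold at the size of a person's smallest group. Covariance matrices and graphs admit pure privacy, with each record's loss proportional to its effect on the log-determinant.

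\end{document}
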